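\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The critical inner tolerance of the inexact augmented Lagrangian algorithm for unsymmetric saddle-point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact augmented Lagrangian algorithm of Huang, Dai, Orban and Saunders solves a saddle-point system through a sequence of regularized systems, each treated to a relative tolerance $\delta$. Their convergence theorem needs an extra bound on the regularization parameter $\omega$, and a tolerance that tends to zero under mesh refinement. We remove the extra bound and determine the largest safe tolerance of every system to within a factor $2\sqrt2$. There is an explicit number $\delta_*$ such that the algorithm converges linearly with any inner solver if $\delta<\delta_*$, while some fixed linear inner solver makes it fail from almost every starting point if $\delta\ge2\sqrt2\,\delta_*$. The threshold is exactly $\delta_*$ if the $(1,1)$ block is symmetric, or if the stopping test is imposed cumulatively. Singular systems are included. For a positive definite $(1,1)$ block we give a best possible tolerance that is valid for all $\omega>0$. For the Oseen equations it is also independent of the mesh size.
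\end{abstract}

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{sys}
Az:=\pmat{G&B\\-B^T&0}\pmat{x\\y}=\pmat{f\\g}=:\ell,
\end{equation}
where $B\in\R^{n\times m}$ is nonzero and of any rank, and $G\in\R^{n\times n}$ is positive definite on $\Null(B^T)$ but need not be symmetric. Discretized flow problems and constrained optimization are the standard sources of such systems \cite{BGL}.

Given $\omega>0$ and a symmetric positive definite (SPD) matrix $Q\in\R^{m\times m}$, put
\[
N=\diag(0,\omega Q),\qquad M=A+N,\qquad H=\tfrac12(G+G^T),
\]
\[
\eta=\inf_{x\notin\Null(B^T)}\frac{x^THx}{x^TBQ^{-1}B^Tx}.
\]
The augmented Lagrangian algorithm (SPAL) is the iteration $z_{k+1}=z_k-M^{-1}r_k$, where $r_k=Az_k-\ell$. Awanou and Lai \cite{AL} analyzed it for unsymmetric $G$. Huang, Dai, Orban and Saunders \cite{HDOS} proved convergence for $0<\omega<1/(-2\eta)_+$ and $B$ of any rank. More recently, Farrell, Neilan, Parker and Scott \cite{FNPS} obtained explicit geometric rates under an inf-sup condition on $\Null(B^T)$. These results assume that each linear system is solved exactly.

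Inexact solves have a long history in Uzawa methods \cite{EG,BPV,HZ} and in relative-error multiplier and splitting methods \cite{ES,ALN}, with iterations and stopping tests different from the one studied here. In the inexact SPAL of \cite{HDOS}, the system with matrix $M$ and right-hand side $r_k$ is solved to a relative residual $\delta$ in the norm of $P_\beta=\diag(I,\beta Q^{-1})$, $\beta>0$. For $B$ of full column rank, \cite[Theorem 3.1]{HDOS} gives convergence if
\begin{equation}\label{old}
0<\omega<\min\Big\{\frac1{(-2\eta)_+},\sqrt{\frac{\lambda_1}{\beta}}\Big\},
\qquad
0\le\delta\le\tfrac12\big(1-\|NM^{-1}\|_{P_\beta}\big),
\end{equation}
where $\lambda_1=\lambda_{\min}(2\omega H+BQ^{-1}B^T)$. Theorem 3.2 of \cite{HDOS} is the analogue for rank-deficient $B$, under the assumption that $\Null(B)$ is invariant under $Q$. To our knowledge these are the best available results for this algorithm. They give no necessary condition. Moreover, for positive definite $G$ the tolerance in \eqref{old} is $O(1/\omega)$, and for planar flow problems on a mesh of size $h$ it is $O(h^2/\omega)$.

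Let the \emph{critical tolerance} $\delta_c$ be the supremum of those $\delta\in[0,1)$ for which inexact SPAL converges to a solution from every starting point and with every inner solver. We work in a family of norms $\|\cdot\|_P$ that includes those of \cite{HDOS}. Our main result is that, for every solvable system \eqref{sys}, every $Q$, and the whole range $0<\omega<1/(-2\eta)_+$,
\begin{equation}\label{main}
\delta_*\le\delta_c\le2\sqrt2\,\delta_*,
\qquad\text{where}\qquad
\frac1{\delta_*}=\sup_{|\zeta|=1,\ \zeta\ne1}\|A(\zeta M-N)^{-1}\|_P .
\end{equation}
The number $\delta_*$ strictly exceeds the tolerance in \eqref{old}, and it equals $\delta_c$ when $G$ is symmetric. For positive definite $G$ we derive sharp lower bounds on $\delta_*$ which show that the tolerance need not decrease as $\omega$ grows or as the mesh is refined.

The lower bound in \eqref{main} uses the small-gain principle of Zames \cite{Zames}; see \cite{LRP} for related ideas in the analysis of algorithms. In the language of Hinrichsen and Pritchard \cite{HP}, $\delta_*$ is a complex stability radius. The upper bound does not follow from that theory, because inner errors are real, and in general a real stability radius can exceed the complex one by an arbitrarily large factor \cite{HP}. The new step is Lemma~\ref{lem:round}, which uses the saddle-point structure to exclude this.

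Section~\ref{sec:alg} states the algorithm and reduces it to a recurrence for the residuals. Section~\ref{sec:crit} proves \eqref{main} and treats the cases of equality. Section~\ref{sec:expl} contains the explicit tolerances and the application to the Oseen equations, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
A real square matrix $X$ is called positive definite if $x^TXx>0$ for all real $x\ne0$. Its inverse is then positive definite, and its eigenvalues have positive real parts. We write $\rho(X)$ for the spectral radius and $\smin(X)$ for the smallest singular value. For a complex vector, $w^*$ is the conjugate transpose and $w^T$ the plain transpose. The $2$-norm is $\|\cdot\|$, and $\|x\|_P=\|P^{1/2}x\|$, $\|X\|_P=\|P^{1/2}XP^{-1/2}\|$. Stacked vectors are written $(x,y)$. Finally, $t_+=\max\{t,0\}$ and $1/0=+\infty$.

\section{Inexact augmented Lagrangian algorithm}\label{sec:alg}

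Fix an SPD matrix $W\in\R^{n\times n}$ and measure residuals with
\[
P=\diag(W^{-1},Q^{-1}).
\]
The choice $W=\beta I$ gives $P=P_\beta/\beta$ and hence the stopping test of \cite{HDOS}. The choice $W=I$, $Q=I$ gives the $2$-norm. A \emph{run} is any sequence $\{z_k\}$ that Algorithm~\ref{alg} can produce.

\begin{algorithm}[ht]
\caption{Inexact SPAL \cite[Algorithm 2]{HDOS}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z_0\in\R^{n+m}$ and $0\le\delta<1$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $r_k=Az_k-\ell$ and find $\psi_k\in\R^{n+m}$ such that $e_k=r_k-M\psi_k$ satisfies
\begin{equation}\label{test}
\|e_k\|_P\le\delta\|r_k\|_P.
\end{equation}
\STATE Set $z_{k+1}=z_k-\psi_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following assumption is in force throughout. It is the one under which the exact algorithm is analyzed in \cite{HDOS}.

\begin{assumption}\label{ass}
System \eqref{sys} has a solution $z_*$, $B\ne0$, $G$ is positive definite on $\Null(B^T)$, and $0<\omega<1/(-2\eta)_+$.
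\end{assumption}

We first scale the system and split off its singular part. Let $s$ be the rank of $B$. Choose an orthogonal $V$ such that $W^{-1/2}BQ^{-1/2}V=\pmat{\wt B&0}$, where $\wt B\in\R^{n\times s}$ has full column rank. Put $U=\diag(W^{-1/2},Q^{-1/2}V)$, $\wt G=W^{-1/2}GW^{-1/2}$, and
\[
\wt A=\pmat{\wt G&\wt B\\-\wt B^T&0},\qquad
\wt N=\diag(0,\omega I_s),\qquad \wt M=\wt A+\wt N .
\]
Then $\|r\|_P=\|U^Tr\|$ for all $r$, and
\begin{equation}\label{split}
U^TAU=\diag(\wt A,0),\qquad U^TNU=\diag(\wt N,\omega I_{m-s}).
\end{equation}
The last blocks are absent if $s=m$.

\begin{lem}\label{lem:E}
The matrices $F=\wt G+\frac1{2\omega}\wt B\wt B^T$ and $Y=2\omega(\wt B^TF^{-1}\wt B)^{-1}$ are positive definite, and $\wt A$ and $\wt M$ are nonsingular. With $J=\wt B^TF^{-1}$,
\begin{equation}\label{E}
E:=(\wt M+\wt N)\wt A^{-1}=\pmat{I&0\\YJ&Y},\qquad
E^{-1}=\pmat{I&0\\-J&Y^{-1}}.
\end{equation}
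Moreover, $R:=\wt N\wt M^{-1}$ satisfies $\rho(R)<1$.
\end{lem}

\begin{proof}
The form $x^THx+\frac1{2\omega}x^TBQ^{-1}B^Tx$ is positive for $0\ne x\in\Null(B^T)$. Outside this nullspace it is at least $(\eta+\frac1{2\omega})x^TBQ^{-1}B^Tx>0$. Hence $F$ is positive definite, and so is $Y$ because $\wt B$ has full column rank. The matrix $\wt M+\wt N$ is nonsingular because $F$ is the Schur complement of its $(2,2)$ block. Since $Y^{-1}=J\wt B/(2\omega)$ and $JF=\wt B^T$,
\[
\pmat{I&0\\-J&Y^{-1}}\pmat{\wt G&\wt B\\-\wt B^T&2\omega I}=\wt A.
\]
Thus $\wt A$ is nonsingular and \eqref{E} holds. Every eigenvalue $\lambda$ of $E$ has positive real part. So $\wt M=\frac12(E+I)\wt A$ is nonsingular, and the eigenvalues $(\lambda-1)/(\lambda+1)$ of $R=(E-I)(E+I)^{-1}$ lie in the open unit disc.
\end{proof}

Let $D=\wt M\wt A^{-1}=\frac12(I+E)=(I-R)^{-1}$ and $\chi=\|D\|$. As $1$ is an eigenvalue of $D$, we have $\chi\ge1$. For $\zeta\in\C$ define
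\begin{equation}\label{L}
L(\zeta)=(\zeta\wt M-\wt N)\wt A^{-1}=I+(\zeta-1)D=D(\zeta I-R).
\end{equation}
On the unit circle $L(\zeta)$ is nonsingular, and
\begin{equation}\label{Lphi}
L(e^{2\ii\phi})=e^{\ii\phi}(\cos\phi\,I+\ii\sin\phi\,E),\qquad L(1)=I,\qquad L(-1)=-E.
\end{equation}
By \eqref{split}, $U^TA(\zeta M-N)^{-1}U^{-T}=\diag(L(\zeta)^{-1},0)$ for $|\zeta|=1$, $\zeta\neq1$. Hence the number defined in \eqref{main} is
\begin{equation}\label{dstar}
\delta_*=\min_{|\zeta|=1}\smin(L(\zeta))\in(0,1].
\end{equation}

Write $U^{-1}(z_k-z_*)=(\wt z_k,z_k^0)$ with $\wt z_k\in\R^{n+s}$, and let $\wt r_k=\wt A\wt z_k$. From \eqref{split} and $e_k=r_k+M(z_{k+1}-z_k)$ we obtain
\begin{gather}
U^Tr_k=(\wt r_k,0),\qquad U^Te_k=\big(\wt e_k,\ \omega(z_{k+1}^0-z_k^0)\big),\label{parts}\\
\wt e_k=\wt r_k+D(\wt r_{k+1}-\wt r_k),\quad\text{that is,}\quad
\wt r_{k+1}=R\wt r_k+D^{-1}\wt e_k.\label{rec}
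\end{gather}
Conversely, real sequences that satisfy \eqref{rec} and $\|\wt e_k\|\le\delta\|\wt r_k\|$ come from a run: take $\wt z_k=\wt A^{-1}\wt r_k$ and $z_k^0=0$.

\section{The critical tolerance}\label{sec:crit}

\subsection{Convergence analysis when $\delta<\delta_*$}

The first lemma is the small-gain estimate with exponential weights.

\begin{lem}\label{lem:gain}
Let $0<\varrho\le1$ and $t>\delta$, and suppose $\smin(L(\zeta))\ge t$ for $\varrho\le|\zeta|\le1$. Then every run satisfies
\[
\Big(\sum_{k\ge0}\varrho^{-2k}\|r_k\|_P^2\Big)^{1/2}\le\frac{\chi}{t-\delta}\|r_0\|_P .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:E}, \eqref{L} and the hypothesis, $\rho(R)<\varrho$. Fix $K\ge1$. Put $u_k=\wt r_k$ for $k\le K$ and $u_{k+1}=Ru_k$ for $k\ge K$. The series $u(\zeta)=\sum_{k\ge0}u_k\zeta^{-k}$ converges absolutely on $|\zeta|=\varrho$, and \eqref{rec} gives
\[
L(\zeta)u(\zeta)=\zeta D\wt r_0+\sum_{k<K}\wt e_k\zeta^{-k}.
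\]
Take mean square norms on this circle. With $S_K^2=\sum_{k\le K}\varrho^{-2k}\|\wt r_k\|^2$, Parseval's identity, \eqref{test} and \eqref{parts} yield
\begin{equation}\label{gain}
tS_K\le\chi\|\wt r_0\|+\Big(\sum_{k<K}\varrho^{-2k}\|\wt e_k\|^2\Big)^{1/2}
\le\chi\|\wt r_0\|+\delta S_K .
\end{equation}
Solve for $S_K$ and let $K\to\infty$.
\end{proof}

The next lemma supplies an explicit $\varrho$. It is in the spirit of the localization of the spectrum of a Ritt operator in a Stolz domain \cite{NZ}.

\begin{lem}\label{lem:stolz}
If $|\zeta|<1$ and $\smin(L(\zeta))\le t<\delta_*$, then $1-|\zeta|^2\ge(\delta_*-t)(1-t)/\chi$.
\end{lem}

\begin{proof}
Write $\lambda=(\zeta+1)/(\zeta-1)=-\epsilon+\ii\tau$, where $\epsilon=(1-|\zeta|^2)/|\zeta-1|^2$. Then $\lambda-1=2/(\zeta-1)$ and $L(\zeta)=(E+\lambda I)/(\lambda-1)$. Under this substitution, points of the imaginary axis correspond to points of the unit circle, so $\smin(E+\ii\tau I)\ge\delta_*|\ii\tau-1|$. As $\delta_*\le1$,
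\[
t|\lambda-1|\ge\smin(E+\lambda I)\ge\delta_*|\ii\tau-1|-\epsilon\ge\delta_*|\lambda-1|-2\epsilon.
\]
This says that $1-|\zeta|^2\ge(\delta_*-t)|\zeta-1|$. Finally, \eqref{L} gives $t\ge1-\chi|\zeta-1|$.
\end{proof}

\begin{theorem}\label{th:conv}
Suppose Assumption~\ref{ass} holds and $0\le\delta<\delta_*$. Then every run converges to a solution $z_\infty$ of \eqref{sys}, with
\[
\|r_k\|_P\le\frac{2\chi}{\delta_*-\delta}\,\varrho^k\|r_0\|_P,
\qquad \varrho=1-\frac{(\delta_*-\delta)(1-\delta)}{8\chi},
\]
and $\|z_k-z_\infty\|=O(\varrho^k)$.
\end{theorem}

\begin{proof}
Let $t=(\delta+\delta_*)/2$, so that $1-t\ge(1-\delta)/2$. If $|\zeta|\le1$ and $\smin(L(\zeta))\le t$, then $|\zeta|<1$ by \eqref{dstar}, and Lemma~\ref{lem:stolz} gives
\[
|\zeta|^2\le1-\frac{(\delta_*-\delta)(1-\delta)}{4\chi}<\varrho^2 .
\]
So Lemma~\ref{lem:gain} applies and proves the residual bound. Hence $\wt z_k=\wt A^{-1}\wt r_k=O(\varrho^k)$. By \eqref{parts}, $\omega\|z_{k+1}^0-z_k^0\|\le\delta\|r_k\|_P$, so $z_k^0=z_\infty^0+O(\varrho^k)$ for some $z^0_\infty$. The limit $z_\infty=z_*+U(0,z_\infty^0)$ solves \eqref{sys} by \eqref{split}.
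\end{proof}

\begin{rem}\label{rem:old}
For $W=\beta I$, the norm of $NM^{-1}$ in \eqref{old} equals $\|R\|$, as does its counterpart in \cite[Theorem 3.2]{HDOS}. The hypotheses of those theorems imply $\|R\|<1$ \cite[Lemma 3.1]{HDOS}. From $\zeta I-R=(I-R)L(\zeta)$ we get $\smin(L(\zeta))\ge(|\zeta|-\|R\|)/\|I-R\|$. Therefore
\[
\delta_*\ge\frac{1-\|R\|}{\|I-R\|}>\frac{1-\|R\|}2 ,
\]
and Theorem~\ref{th:conv} contains both theorems. It needs neither $\omega<\sqrt{\lambda_1/\beta}$ nor any relation between $Q$ and $\Null(B)$. The same inequality allows every $\varrho\le1$ with $\varrho>\|R\|+\delta\|I-R\|$ in Lemma~\ref{lem:gain}, which recovers the asymptotic rate of \cite{HDOS}.
\end{rem}

\begin{rem}
Since $L(\zeta)=\zeta I+(\zeta-1)\wt N\wt A^{-1}$, we have $\delta_*\ge1-2\omega\|\wt A^{-1}\|$. For fixed $W$ and $Q$, every $\delta<1$ is therefore safe once $\omega$ is small enough.
\end{rem}

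\subsection{Nonconvergence analysis when $\delta\ge2\sqrt2\,\delta_*$}

Call $(\zeta,w)$ an \emph{extremal pair} if $|\zeta|=1$, $w\in\C^{n+s}$, $\|w\|=1$ and $\|L(\zeta)w\|=\delta_*$. The complex sequence $\wt r_k=\zeta^kw$ satisfies \eqref{rec} with $\|\wt e_k\|=\delta_*\|\wt r_k\|$ and does not decay. Its real part moves on an ellipse, and can violate \eqref{test} badly if the ellipse is thin. We show that the ellipse is not thin, unless the real point $\zeta=-1$ is already nearly extremal.

Put $\sigma=\smin(E)$. The first block column of $E^{-1}$ in \eqref{E} shows that
\begin{equation}\label{Jbound}
1+\|J\|^2\le\sigma^{-2},\qquad\text{and in particular}\quad\sigma\le1.
\end{equation}

\begin{lem}\label{lem:round}
If $\sigma>2\sqrt2\,\delta_*$, then every extremal pair satisfies $|w^Tw|<3/4$.
\end{lem}

\begin{proof}
Since $\delta_*<\sigma\le1$, \eqref{Lphi} shows that $\zeta\ne\pm1$. After complex conjugation if necessary, $\zeta=e^{2\ii\phi}$ with $0<\phi<\pi/2$. Let $\kappa=|w^Tw|$, and multiply $w$ by a unimodular scalar so that $w^Tw=\ii\kappa$. Writing $w=p+\ii q$ with $p,q$ real, we have
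\[
\|p\|^2=\|q\|^2=\tfrac12,\qquad 2p^Tq=\kappa .
\]
Thus $\kappa$ is the cosine of the angle between $p$ and $q$.

We first bound $\phi$. Let
\[
v=(\cos\phi\,I+\ii\sin\phi\,E)w,\qquad v'=(-\sin\phi\,I+\ii\cos\phi\,E)w.
\]
Then $\|v\|=\delta_*$. With $w$ fixed, $\phi$ minimizes $\|v\|^2$, so $\re v^*v'=0$. Taking norms in $w=\cos\phi\,v-\sin\phi\,v'$ and $\ii Ew=\sin\phi\,v+\cos\phi\,v'$ gives
\[
1-\delta_*^2=(\|v'\|^2-\delta_*^2)\sin^2\phi,\qquad
\|Ew\|^2-\delta_*^2=(\|v'\|^2-\delta_*^2)\cos^2\phi .
\]
As $\|Ew\|^2>8\delta_*^2$, it follows that $\tan^2\phi\le1/(7\delta_*^2)$. Together with \eqref{Jbound}, this yields
\begin{equation}\label{key}
\|J\|^2+\sec^2\phi=1+\|J\|^2+\tan^2\phi\le\Big(\frac18+\frac17\Big)\frac1{\delta_*^2}=\frac{15}{56\,\delta_*^2}.
\end{equation}

Next we use the definiteness of $Y$. Partition $p=(p_1,p_2)$ and $q=(q_1,q_2)$ as in \eqref{E}. The first block of $v$ is $e^{\ii\phi}(p_1+\ii q_1)$, and the imaginary part of its second block is
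\[
c=\cos\phi\,q_2+\sin\phi\,Y(p_2+Jp_1).
\]
Hence $\|p_1\|^2+\|q_1\|^2+\|c\|^2\le\delta_*^2$. Define
\[
\hat p=(p_1,\ p_2+Jp_1),\qquad
\hat q=(0,\ q_2-c\sec\phi)=\big(0,\ -\tan\phi\,Y(p_2+Jp_1)\big).
\]
Then $\hat p^T\hat q\le0$. By the Cauchy--Schwarz inequality and \eqref{key},
\[
\|\hat p-p\|+\|\hat q-q\|\le\|J\|\,\|p_1\|+\sec\phi\,\big(\|q_1\|^2+\|c\|^2\big)^{1/2}\le\sqrt{15/56}.
\]
So $\epsilon_1=\|\hat p-p\|/\|p\|$ and $\epsilon_2=\|\hat q-q\|/\|q\|$ satisfy $\epsilon_1+\epsilon_2\le\sqrt{15/28}<3/4$. In particular, $\hat p$ and $\hat q$ are nonzero.

Let $\alpha_j=\arcsin\epsilon_j\le\pi\epsilon_j/2$, so that $\alpha_1+\alpha_2<\pi/2$. The angle between $p$ and $\hat p$ is at most $\alpha_1$, the angle between $q$ and $\hat q$ is at most $\alpha_2$, and the angle between $\hat p$ and $\hat q$ is at least $\pi/2$. The angle between $p$ and $q$ is therefore at least $\pi/2-\alpha_1-\alpha_2$, and
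\[
\kappa\le\sin(\alpha_1+\alpha_2)\le\epsilon_1+\epsilon_2<3/4.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:solver}
Suppose $\Delta$ is a real matrix with $\Delta w=L(\zeta)w$ for some $|\zeta|=1$ and $w\ne0$. Then there is a real matrix $\Psi$ with $\|I-M\Psi\|_P=\|\Delta\|$ such that the iteration $z_{k+1}=z_k-\Psi r_k$ has $r_k\not\to0$ for all $z_0$ outside a proper affine subspace.
\end{lem}

\begin{proof}
Define $\Psi$ by $I-M\Psi=U^{-T}\diag(\Delta,0)U^T$. The norm identity is immediate. We have $\wt e_k=\Delta\wt r_k$, so $\wt r_{k+1}=(R+D^{-1}\Delta)\wt r_k$. By \eqref{L}, $(R+D^{-1}\Delta)w=\zeta w$. The subspace of real $\wt r_0$ for which $\wt r_k\to0$ therefore cannot contain both $\re w$ and $\im w$. Since $z_0\mapsto\wt r_0$ is affine and onto, the claim follows.
\end{proof}

As in the theory of real stability radii \cite{Qiu}, a perturbation $\Delta$ of rank at most two is enough.

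\begin{theorem}\label{th:div}
Suppose Assumption~\ref{ass} holds and $2\sqrt2\,\delta_*\le\delta<1$. Then there is a real matrix $\Psi$ such that $\psi_k=\Psi r_k$ always satisfies \eqref{test}, but $r_k\not\to0$ for almost every $z_0$. Consequently, under Assumption~\ref{ass} alone,
\[
\delta_*\le\delta_c\le2\sqrt2\,\delta_* .
\]
\end{theorem}

\begin{proof}
If $\sigma\le2\sqrt2\,\delta_*$, choose a real unit vector $w$ with $\|Ew\|=\sigma$. Lemma~\ref{lem:solver} applies with
\begin{equation}\label{rankone}
\zeta=-1,\qquad\Delta=-Eww^T,\qquad\|\Delta\|=\sigma .
\end{equation}
Otherwise, take an extremal pair $(\zeta,w)$, and let $v=L(\zeta)w$ and $X=\pmat{\re w&\im w}$. The eigenvalues of $X^TX$ are $(1\pm|w^Tw|)/2$, and both exceed $1/8$ by Lemma~\ref{lem:round}. The real matrix
\[
\Delta=\pmat{\re v&\im v}(X^TX)^{-1}X^T
\]
thus satisfies $\Delta w=v$ and $\|\Delta\|\le\sqrt8\,\|v\|=2\sqrt2\,\delta_*$, and Lemma~\ref{lem:solver} applies again. The bounds on $\delta_c$ follow from this, Theorem~\ref{th:conv}, and $\delta_c\le1$.
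\end{proof}

\subsection{Cases in which $\delta_*$ is the exact threshold}

\begin{theorem}\label{th:sym}
Suppose Assumption~\ref{ass} holds and $G$ is symmetric. Then $\delta_*=1/\|A(M+N)^{-1}\|_P$, and every run converges to a solution if and only if $\delta<\delta_*$.
\end{theorem}

\begin{proof}
Here $Y$ is symmetric. For $(x,y)\in\C^{n+s}$, \eqref{E} and \eqref{Lphi} give
\begin{align*}
\|L(e^{2\ii\phi})^*(x,y)\|^2
&=\|\ii e^{-\ii\phi}x+\sin\phi\,J^TYy\|^2+\sin^2\phi\,\|Yy\|^2+\cos^2\phi\,\|y\|^2\\
&=\|E^T(\ii e^{-\ii\phi}x,\ \sin\phi\,y)\|^2+\cos^2\phi\,\|y\|^2\\
&\ge\sigma^2(\|x\|^2+\|y\|^2),
\end{align*}
where we used $\sigma\le1$. As $L(-1)=-E$, we conclude that $\delta_*=\sigma=1/\|A(M+N)^{-1}\|_P$. Theorem~\ref{th:conv} gives convergence for $\delta<\sigma$. Lemma~\ref{lem:solver} with \eqref{rankone} gives failure for $\delta\ge\sigma$.
\end{proof}

For unsymmetric $G$, the factor $2\sqrt2$ disappears if surplus accuracy from earlier inner solves may be used later. Consider the following test, which is implied by \eqref{test}:
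\begin{equation}\label{cum}
\sum_{j=0}^k\|e_j\|_P^2\le\delta^2\sum_{j=0}^k\|r_j\|_P^2\qquad(k\ge0).
\end{equation}

\begin{theorem}\label{th:cum}
Suppose Assumption~\ref{ass} holds, and replace \eqref{test} by \eqref{cum}. Then $r_k\to0$ in every run if and only if $\delta<\delta_*$.
\end{theorem}

\begin{proof}
For $\varrho=1$ and $t=\delta_*$, the derivation of \eqref{gain} needs only \eqref{cum}. This proves sufficiency.

For necessity, take an extremal pair $(\zeta,w)$ and let $v=L(\zeta)w$. The real sequences $\wt r_k=\re(\zeta^kw)$ and $\wt e_k=\re(\zeta^kv)$ satisfy \eqref{rec}. If $\zeta=\pm1$, we may take $w$ real, and then $\|\wt r_k\|=1$ and $\|\wt e_k\|=\delta_*$ for all $k$. Otherwise, the identity $2\|\re u\|^2=\|u\|^2+\re u^Tu$ gives
\[
2\sum_{j=0}^k\big(\delta_*^2\|\wt r_j\|^2-\|\wt e_j\|^2\big)=\re\big(\gamma(1-\zeta^{2k+2})\big),
\qquad\gamma=\frac{\delta_*^2\,w^Tw-v^Tv}{1-\zeta^2}.
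\]
Multiplying $w$ by a unimodular scalar, we can make $\gamma$ real and nonnegative. With $z_k^0=0$, \eqref{cum} then holds for all $\delta\ge\delta_*$, while the averages of $\|\wt r_k\|^2$ tend to $1/2$.
\end{proof}

\section{Explicit tolerances}\label{sec:expl}

We now bound $\delta_*$ from below using only quadratic forms in the data.

\begin{lem}\label{lem:form}
Let $0\le\delta<1$. For $u\in\C^n$ define real numbers $a,b,c,d$ by
\[
a+\ii b=u^*Gu,\qquad c=u^*BQ^{-1}B^Tu,\qquad d=u^*Wu.
\]
If
\begin{equation}\label{crit}
(1-\delta^2)\Big(a^2+\frac{ac}{\omega}+\frac{(1-\delta^2)c^2}{4\omega^2}\Big)>\delta^2(b^2+cd)
\end{equation}
for every $u$ with $B^Tu\ne0$, then $\delta<\delta_*$.
\end{lem}

\begin{proof}
Suppose $\delta_*\le\delta$. By \eqref{L} and \eqref{dstar} there are $\zeta\ne1$ on the unit circle and $0\ne z=(x,y)\in\C^{n+s}$ with $\|(\zeta\wt M-\wt N)z\|\le\delta\|\wt Az\|$. Let $\xi=\omega(1-\bar\zeta)$, so that $1/\xi=1/(2\omega)+\ii\tau$ with $\tau\in\R$. Put
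\[
v_1=\wt Gx+\wt By,\qquad v_2=-\wt B^Tx,\qquad v_3=v_2+\xi y.
\]
Then $\wt Az=(v_1,v_2)$ and $(\zeta\wt M-\wt N)z=\zeta(v_1,v_3)$, so the inequality reads
\begin{equation}\label{vineq}
(1-\delta^2)\|v_1\|^2+\|v_3\|^2\le\delta^2\|v_2\|^2 .
\end{equation}
Here $v_2\ne0$, since otherwise $\wt Az=0$. For $u=W^{-1/2}x$ we have $a+\ii b=x^*\wt Gx$, $c=\|v_2\|^2>0$ and $d=\|x\|^2$. The definitions of the $v_j$ give
\begin{equation}\label{ident}
a+\ii b+c/\xi=x^*v_1+v_2^*v_3/\xi .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{vineq},
\begin{equation}\label{CS}
|a+\ii b+c/\xi|^2-\delta^2c\,\Lambda\le0,\qquad\Lambda:=\frac d{1-\delta^2}+\frac c{|\xi|^2}.
\end{equation}
The left side of \eqref{CS} equals
\begin{equation}\label{square}
a^2+\frac{ac}\omega+\frac{(1-\delta^2)c^2}{4\omega^2}-\frac{\delta^2(b^2+cd)}{1-\delta^2}
+(1-\delta^2)\Big(c\tau+\frac b{1-\delta^2}\Big)^2,
\end{equation}
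which is positive by \eqref{crit}. This is a contradiction.
\end{proof}

Systems of order four show that \eqref{crit} cannot be weakened.

\begin{lem}\label{lem:four}
Let $a,c,d,\omega>0$, $b\in\R$ and $0\le\delta<1$ violate \eqref{crit}. For $n=m=2$ and
\[
G=\pmat{a&b\\-b&a},\qquad B=\sqrt c\,I,\qquad Q=I,\qquad W=dI,
\]
there is a run in which $\|r_k\|_P$ is a positive constant.
\end{lem}

\begin{proof}
We use the notation of the preceding proof, with $V=I$. Every real $\tau$ arises from some $\zeta\neq1$ on the unit circle. Choose the one for which the last term of \eqref{square} vanishes. Then \eqref{CS} holds.

Let $u=(1,\ii)/\sqrt2$, so that $Gu=(a+\ii b)u$ and $u^Tu=0$. Put $x=\sqrt d\,u$ and $\gamma=(a+\ii b+c/\xi)/\Lambda$. Choose $y$ such that $v_3=\gamma v_2/\bar\xi$. Then $y,v_1,v_2,v_3$ are multiples of $u$, and \eqref{ident} forces $v_1=\gamma x/(1-\delta^2)$. The left side of \eqref{vineq} equals $|\gamma|^2\Lambda$, so \eqref{vineq} follows from \eqref{CS}.

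The sequences $\wt r_k=\re(\zeta^k(v_1,v_2))$ and $\wt e_k=\re(\zeta^{k+1}(v_1,v_3))$ satisfy \eqref{rec}. Since $u^Tu=0$, their norms are the constants $\|(v_1,v_2)\|/\sqrt2>0$ and $\|(v_1,v_3)\|/\sqrt2$. Thus \eqref{vineq} implies \eqref{test}.
\end{proof}

\subsection{Convergence analysis when $G$ is positive definite}

In this case $\eta>0$, so Assumption~\ref{ass} allows every $\omega>0$. Define $\theta\in[0,\pi/2)$ and $\Gamma>0$ by
\[
\tan\theta=\|H^{-1/2}(G-H)H^{-1/2}\|,\qquad
\Gamma=\lambda_{\max}(H^{-1}W)\,\lambda_{\max}(H^{-1}BQ^{-1}B^T).
\]

\begin{theorem}\label{th:unif}
Suppose \eqref{sys} is solvable and $G$ is positive definite. If
\begin{equation}\label{unif}
0\le\delta\le(\sec^2\theta+\Gamma)^{-1/2},
\end{equation}
then for every $\omega>0$ we have $\delta<\delta_*$, and every run converges R-linearly to a solution. The bound is best possible: for each $\theta$ and $\Gamma$ there is a system for which every larger $\delta<1$ admits a run with $r_k\not\to0$ when $\omega$ is large enough.
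\end{theorem}

\begin{proof}
In Lemma~\ref{lem:form} we have $a,c>0$, $|b|\le a\tan\theta$ and $cd\le\Gamma a^2$. So \eqref{unif} gives $\delta^2(b^2+cd)\le(1-\delta^2)a^2$, which implies \eqref{crit}. Now apply Theorem~\ref{th:conv}.

For the last assertion, use Lemma~\ref{lem:four} with $a=1$, $b=\tan\theta$ and $cd=\Gamma$. If $\delta$ exceeds the bound in \eqref{unif}, then \eqref{crit} fails for all large $\omega$.
\end{proof}

\begin{rem}\label{rem:decay}
By contrast, the tolerance in \eqref{old} is at most $1/(2+2\omega\eta)$ for every $\beta$. To see this, take $v\in\R^s$ and $x=F^{-1}\wt BYv$. Then $\wt B^Tx=2\omega v$ and
\[
v^TYv=\frac{x^TFx}{2\omega}\ge\frac1{2\omega}\Big(\eta+\frac1{2\omega}\Big)\|\wt B^Tx\|^2=(1+2\omega\eta)\|v\|^2.
\]
So each eigenvalue $\lambda$ of $Y$ has $\re\lambda\ge1+2\omega\eta$. Since $1-2/(\lambda+1)$ is an eigenvalue of $R$, we get $1-\|R\|\le1/(1+\omega\eta)$. The ratio of $\delta_*$ to the tolerance in \eqref{old} can therefore be arbitrarily large.
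\end{rem}

When $W$ is scaled suitably, the dependence on $B$ and $Q$ also disappears. Define $\delta_\theta>0$ by
\[
\delta_\theta^2=\begin{cases}
\frac12\big(2-3\cos^2\theta+\cos\theta\sqrt{9\cos^2\theta-4}\,\big),&0\le\theta<\pi/4,\\[2pt]
\cos^2\theta,&\pi/4\le\theta<\pi/2.
\end{cases}
\]

\begin{theorem}\label{th:angle}
Suppose \eqref{sys} is solvable, $\omega>0$, and $H-\omega W$ is positive semidefinite. If $\delta<\delta_\theta$, then every run converges R-linearly to a solution. For no $\theta$ can $\delta_\theta$ be replaced by a larger number.
\end{theorem}

\begin{proof}
Now $|b|\le a\tan\theta$ and $d\le a/\omega$. With $t=\omega a/c$, \eqref{crit} follows from
\[
\varphi(t):=(1-\delta^2\sec^2\theta)\,t^2+(1-2\delta^2)\,t+\tfrac14(1-\delta^2)^2>0.
\]
For the systems of Lemma~\ref{lem:four} with $b=a\tan\theta$ and $d=a/\omega$, the two inequalities are equivalent, and every $t>0$ occurs. A run for one tolerance is a run for all larger ones. It thus suffices to show that $\varphi>0$ on $(0,\infty)$ when $\delta<\delta_\theta$, and that this fails at $\delta_\theta$ or at all slightly larger values.

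If $\theta\ge\pi/4$ and $\delta<\cos\theta$, all coefficients of $\varphi$ are positive. For $\delta>\cos\theta$ the leading coefficient is negative.

Let $\theta<\pi/4$. For $\delta^2\le1/2$ the coefficients are nonnegative and the constant term is positive. For $1/2<\delta^2<\cos^2\theta$ only the middle coefficient is negative, so $\varphi>0$ on $(0,\infty)$ exactly when its discriminant is negative. The discriminant is $\delta^2\sec^2\theta\;\mu(\delta^2)$, where
\[
\mu(x)=(1-x)^2+(3x-2)\cos^2\theta .
\]
We have $\mu(1/2)<0$ and $\mu(\cos^2\theta)=(2\cos^2\theta-1)^2>0$. So $\mu$ changes sign once between these points, at its larger root, which is $\delta_\theta^2$.
\end{proof}

\begin{rem}
For the norm $P_\beta$, the hypothesis of Theorem~\ref{th:angle} is $\omega\beta\le\lambda_{\min}(H)$. The threshold for SPD $G$ is $\big((\sqrt5-1)/2\big)^{1/2}\approx0.786$. The value $\delta=1/2$, which \eqref{old} never permits, is safe whenever $\theta<\pi/3$.
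\end{rem}

\subsection{Application to the Oseen equations}

\begin{ex}
Consider
\[
-\nu\nabla^2\boldsymbol u+\boldsymbol w\cdot\nabla\boldsymbol u+\nabla p=\boldsymbol f,\qquad\operatorname{div}\boldsymbol u=0
\]
in a bounded polygon $\Omega\subset\R^2$, with Dirichlet conditions and a divergence-free wind satisfying $|\boldsymbol w|\le w_\infty$. Use conforming finite elements, with discrete velocities in $H_0^1(\Omega)^2$ and the skew-symmetric convection form $\frac12[(\boldsymbol w\cdot\nabla\boldsymbol u,\boldsymbol v)-(\boldsymbol w\cdot\nabla\boldsymbol v,\boldsymbol u)]$. Assume that finite element functions and their coefficient vectors satisfy
\[
\|\boldsymbol u_h\|_{L^2}^2\ge c_1h^2\|u\|^2,\qquad\|p_h\|_{L^2}^2\le c_2h^2\|p\|^2,
\]
with $c_1,c_2>0$ independent of $h$, as they do for nodal bases on quasi-uniform meshes. Take $Q=I$ and $W=I$, so that \eqref{test} uses the $2$-norm.
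\end{ex}

Here $u^*Hu=\nu\|\nabla\boldsymbol u_h\|_{L^2}^2$. The Poincar\'e inequality $\|\boldsymbol u_h\|_{L^2}\le C_\Omega\|\nabla\boldsymbol u_h\|_{L^2}$ and the bound $\|\operatorname{div}\boldsymbol u_h\|_{L^2}\le\|\nabla\boldsymbol u_h\|_{L^2}$ give, for all $u\in\C^n$,
\[
|u^*(G-H)u|\le\frac{C_\Omega w_\infty}{\nu}u^*Hu,\quad
\|u\|^2\le\frac{C_\Omega^2}{c_1\nu h^2}u^*Hu,\quad
\|B^Tu\|^2\le\frac{c_2h^2}{\nu}u^*Hu .
\]
Hence $\tan\theta\le C_\Omega w_\infty/\nu$ and $\Gamma\le c_2C_\Omega^2/(c_1\nu^2)$. By Theorem~\ref{th:unif}, Algorithm~\ref{alg} converges for every solvable discrete system, on every mesh and for every $\omega>0$, provided that
\[
\delta\le\frac{\nu}{\sqrt{\nu^2+C_\Omega^2\,(w_\infty^2+c_2/c_1)}} .
\]
No inf-sup condition is needed. On the other hand $\eta\ge\nu/(c_2h^2)$, so by Remark~\ref{rem:decay} the theorems of \cite{HDOS} require $\delta\le c_2h^2/(2\omega\nu)$, whatever the choice of $\beta$.

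\section{Conclusions}\label{sec:con}

For $0<\omega<1/(-2\eta)_+$ and $B$ of any rank, the critical tolerance of inexact SPAL lies between $\delta_*$ and $2\sqrt2\,\delta_*$. The threshold is exactly $\delta_*$ for symmetric $G$, and for convergence of the residuals under the cumulative test. When $G$ is positive definite, a single tolerance works for all $\omega$, and for the Oseen equations a single tolerance works for all meshes as well.

We have not determined the smallest constant that can replace $2\sqrt2$. Our results concern the outer iteration. They apply to any inner solver that meets the stopping test, including the Barzilai--Borwein solver of \cite{HDOS} whenever its inner loops terminate, but they do not address that termination.

\end{document}
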